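# On the Regularity of Projection Mappings under Nondegeneracy Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the semismoothness of the projection onto a closed convex set $K$ passes to the projection onto $G^{-1}(K)$ under constraint nondegeneracy alone. We work where the nearest point is unique and the Lagrangian Hessian is positive definite, which is no restriction for affine $G$. Suppose that $\Pi_K$ is $p$-order semismooth with $(\sqrt5-1)/2<p\le1$ and that $G$ has a $p$-Hölder second derivative. Then the projection onto $G^{-1}(K)$ has a directional expansion with remainder $O(\|h\|^{1+p/2})$. This exponent is best possible. For $p\le(\sqrt5-1)/2$, no exponent above one can be guaranteed, even for affine $G$. Semismoothness itself passes to all nondegenerate $C^2$ preimages if and only if an additional assumption of Goh and Meng holds. For the Moreau–Yosida regularization of the maximum eigenvalue function, we obtain the sharp exponent $3/2$ under the strict Robinson constraint qualification.

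**Key words:** Projection mappings, semismooth functions, nondegeneracy, maximum eigenvalue functions, Moreau–Yosida regularization.

## 1. Introduction

Let $X,Y$ be Euclidean spaces, $K\subseteq Y$ a closed convex set and $G:X\to Y$ a smooth mapping. Our subject is the parametric problem

$$\min\ \tfrac12\|x-y\|^2\quad\text{s.t.}\quad G(x)\in K,\tag{1}$$

and its solution mapping $P:=\Pi_{G^{-1}(K)}$.

Semismoothness [13, 16] underlies the fast convergence of generalized Newton methods, so one would like to deduce it for $P$ from the same property of $\Pi_K$. For cone reducible sets this can be done under nondegeneracy [12, 18]. Goh and Meng [8] treated affine $G$ without reducibility, but added a hypothesis on the generalized Jacobian of $\Pi_K$, recalled below as Assumption 2.1. They verified it for the second-order and semidefinite cones and applied the result to the maximum eigenvalue function. We ask: *what does nondegeneracy give when this hypothesis is removed?*

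Known results approach this question from several sides. Second-order regularity [2] and parabolic regularity [14] of $K$ give directional differentiability, without a rate. For reducible sets, the strict Robinson constraint qualification and second-order sufficiency give isolated calmness of the Karush–Kuhn–Tucker (KKT) mapping [6]. Conditions related to Assumption 2.1 occur in second-order calculus [15] and in the study of strong regularity [21]. Chen, Ma and Sun [4] showed that projections onto degenerate slices of the semidefinite cone can have arbitrarily small order of semismoothness. In a dual setting, Kiselman [10] showed that shadows of smooth convex bodies lose smoothness.

Our results need neither reducibility nor second-order regularity. Let $p_*=(\sqrt5-1)/2$, and impose the standing condition (S) of Section 2, which is automatic for affine $G$.

1. If $\Pi_K$ is $p$-order semismooth with $p_*<p\le1$, and $G$ is nondegenerate with a $p$-Hölder second derivative, then
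$$P(\bar y+h)=P(\bar y)+P'(\bar y;h)+O(\|h\|^{1+p/2}).$$
An explicit regularized Jacobian achieves the same accuracy (Theorem 3.1).
2. Both $1+p/2$ and $p_*$ are sharp, already for affine mappings that are nondegenerate everywhere (Theorem 4.1). Thus the best guaranteed exponent jumps from $1$ to about $1.309$ as $p$ passes $p_*$.
3. If $\Pi_K$ is semismooth, then $P$ is semismooth for every nondegenerate $C^2$ mapping $G$ if and only if Assumption 2.1 holds (Theorem 3.2).

We do not decide whether directional differentiability without a rate survives for $p\le p_*$.

Section 2 fixes the setting. Section 3 proves the two general theorems, and Section 4 establishes sharpness. Section 5 treats the maximum eigenvalue function.

## 2. Preliminaries

For a locally Lipschitz mapping $\Phi$, we write $J\Phi$ for its derivative, $\partial_B\Phi$ for the set of limits of nearby derivatives, and $\partial\Phi=\operatorname{conv}\partial_B\Phi$. The letter $c$ denotes positive constants that may change from line to line.

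DEFINITION 2.1. $\Phi$ is *semismooth* at $a$ if it is directionally differentiable there and, uniformly in $V\in\partial\Phi(a+h)$,

$$\Phi(a+h)-\Phi(a)-Vh=o(\|h\|).\tag{2}$$

It is *$p$-order semismooth*, $0<p\le1$, if the right-hand side is $O(\|h\|^{1+p})$, and *strongly semismooth* if $p=1$. It has an *expansion of order $1+\theta$* at $a$ if it is directionally differentiable there and

$$\Phi(a+h)=\Phi(a)+\Phi'(a;h)+O(\|h\|^{1+\theta}).$$

We use the following standard facts.

**(F1)** Every cluster point of $[\Phi(a+th)-\Phi(a)]/t$ as $t\downarrow0$ lies in $\partial\Phi(a)h$, by the mean value theorem [5].

**(F2)** Suppose (2) holds with error $O(\|h\|^{1+p})$ for $V=J\Phi(a+h)$ at points of differentiability. Then $\Phi$ is $p$-order semismooth at $a$ and has an expansion of order $1+p$. Indeed, the estimate passes to limits and convex hulls. The quotient in (F1) then has $t$-derivative $O(t^{p-1}\|h\|^{1+p})$ almost everywhere, which is integrable.

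**(F3)** Every $V\in\partial\Pi_K(u)$ is self-adjoint with $0\preceq V\preceq I$ [12, Proposition 1]. For $z\in K$, we have $\Pi_K'(z;\cdot)=\Pi_{T_K(z)}$ [23].

Let $G$ be continuous, and $C^2$ near $\bar x\in G^{-1}(K)$. Fix a normal vector $\bar\Lambda\in N_K(G(\bar x))$ and put

$$\bar z=G(\bar x),\quad A=JG(\bar x),\quad \bar y=\bar x+A^*\bar\Lambda,\quad \bar u=\bar z+\bar\Lambda,\quad H=I+\nabla^2\langle\bar\Lambda,G\rangle(\bar x).$$

Our standing condition is:

**(S)** $\bar x$ is the unique solution of (1) for $y=\bar y$, and $H$ is positive definite.

It holds automatically for affine $G$ and for convex inequality constraints.

Let $L=\operatorname{lin}T_K(\bar z)=N_K(\bar z)^\perp$ and $\mathcal C=T_K(\bar z)\cap\bar\Lambda^\perp$. We call $G$ *nondegenerate* at $\bar x$ if $AX+L=Y$. Since $L\subseteq\mathcal C$, this implies the *strict Robinson constraint qualification* $AX+\mathcal C=Y$, that is,

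$$\ker A^*\cap\mathcal C^\circ=\{0\}.\tag{3}$$

ASSUMPTION 2.1. $\ker V\subseteq L^\perp$ for every $V\in\partial\Pi_K(\bar u)$.

This is Assumption 3.1 of [8], written with normal cone multipliers. For a self-dual cone, the identity $\Pi_K(-u)=\Pi_K(u)-u$ converts one form into the other.

LEMMA 2.1. *Assume (S) and (3). Then $P$ is single-valued and Lipschitz near $\bar y$. For $y$ near $\bar y$ and $x=P(y)$, there are multipliers $\Lambda$ with*

$$y=x+JG(x)^*\Lambda,\qquad \Lambda\in N_K(G(x)),\tag{4}$$

*and all of them tend to $\bar\Lambda$ as $y\to\bar y$.*

*Proof.* By uniqueness, the solutions of (1) tend to $\bar x$. Condition (3) implies Robinson's qualification, so multipliers exist and are locally bounded [3]. Any cluster point $\Lambda'$ satisfies $\Lambda'-\bar\Lambda\in\ker A^*\cap\mathcal C^\circ$, so it equals $\bar\Lambda$.

Take solutions $x,x'$ for $y,y'$ near $\bar y$, with multipliers $\Lambda,\Lambda'$, and put $\delta=x'-x$. Expand the inequalities $\langle\Lambda,G(x')-G(x)\rangle\le0$ and $\langle\Lambda',G(x)-G(x')\rangle\le0$ to second order and add them. This gives

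$$\langle\delta,H\delta\rangle\le\langle y'-y,\delta\rangle+o(1)\|\delta\|^2\qquad(y,y'\to\bar y),$$

which proves uniqueness and the Lipschitz estimate. □

The next proposition is essentially that of [8, 12].

PROPOSITION 2.1. *Assume (S), nondegeneracy and Assumption 2.1. If $\Pi_K$ is semismooth at $\bar u$, then $P$ is semismooth at $\bar y$. The same holds for $p$-order semismoothness if $J^2G$ is $p$-Hölder near $\bar x$.*

*Proof.* With $u=G(x)+\Lambda$, system (4) reads $\mathcal N(x,u)=(y,0)$, where

$$\mathcal N(x,u)=\big(x+JG(x)^*(u-\Pi_K(u)),\ G(x)-\Pi_K(u)\big).$$

Each element of $\partial\mathcal N(\bar x,\bar u)$ has the form $(\xi,k)\mapsto(H\xi+A^*(I-V)k,\ A\xi-Vk)$ with $V\in\partial\Pi_K(\bar u)$. A vector in its kernel satisfies $\langle\xi,H\xi\rangle+\langle Vk,(I-V)k\rangle=0$. Hence $\xi=0$, $Vk=0$ and $A^*k=0$, so $k\in L^\perp\cap\ker A^*=\{0\}$.

Therefore $\mathcal N$ has a Lipschitz local inverse [5], which inherits semismoothness [9, 12, 19]. The order $p$ is inherited by (F2), since the two mappings have inverse derivatives at corresponding points. Compositions preserve these properties [7], and $P(y)$ is the first component of $\mathcal N^{-1}(y,0)$. □

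Assumption 2.1 plainly holds for an orthant. So the proposition covers smooth convex inequalities with linearly independent active gradients.

## 3. Regularity of Projection Mappings

### 3.1. CASE I: EXPANSIONS

We allow different orders at the two points $\bar u$ and $\bar z$. When the orders are equal, condition (5) below says $p>p_*$.

THEOREM 3.1. *Assume (S), and assume nondegeneracy or, more generally, (3). Let $\Pi_K$ be $p$-order semismooth at $\bar u$ and $q$-order semismooth at $\bar z$, where $p,q\in(0,1]$ and*

$$q(1+p)>1.\tag{5}$$

*Let $J^2G$ be $p$-Hölder near $\bar x$. For $y=\bar y+h$ near $\bar y$, let $x=P(y)$ and let $\Lambda$ be any multiplier in (4). Then:*

*(i) $\|\Lambda-\bar\Lambda\|=O(\|h\|)$.*

*(ii) $P$ has an expansion of order $1+p/2$ at $\bar y$.*

*(iii) For $V\in\partial\Pi_K(G(x)+\Lambda)$ and $0<\mu\le1$, put*

$$B=I+\nabla^2\langle\Lambda,G\rangle(x)+JG(x)^*(V+\mu I)^{-1}(I-V)JG(x).$$

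*Then $B$ is positive definite and, with $c$ independent of $h,\Lambda,V,\mu$,*

$$\|P(y)-P(\bar y)-B^{-1}h\|\le c\big(\mu^{-1/2}\|h\|^{1+p}+\mu^{1/2}\|h\|\big).$$

*In particular, the error is $O(\|h\|^{1+p/2})$ when $\mu$ is comparable to $\|h\|^p$.*

*Proof.* Write $D=\Pi_K'(\bar u;\cdot)$. We first prove that

$$D(w)=0\quad\Longrightarrow\quad w\in\mathcal C^\circ.\tag{6}$$

Let $D(w)=0$ and $d\in\mathcal C$. By (F2) and (F3), as $s,t\downarrow0$,

$$z_t:=\Pi_K(\bar u+tw)=\bar z+O(t^{1+p}),\qquad \zeta_s:=\Pi_K(\bar z+sd)=\bar z+sd+O(s^{1+q}).$$

The vector $\Lambda_t:=\bar u+tw-z_t=\bar\Lambda+tw+O(t^{1+p})$ is normal to $K$ at $z_t$. Since also $\langle\bar\Lambda,z_t-\bar z\rangle\le0$, we have

$$\langle\Lambda_t,\zeta_s-\bar z\rangle\le\langle\Lambda_t,z_t-\bar z\rangle\le\langle\Lambda_t-\bar\Lambda,z_t-\bar z\rangle=O(t^{2+p}).$$

Because $\langle\bar\Lambda,d\rangle=0$, the left-hand side equals $st\langle w,d\rangle+O(st^{1+p}+s^{1+q})$. Thus

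$$\langle w,d\rangle\le c\big(t^p+s^q/t+t^{1+p}/s\big).$$

By (5), we may take $s=t^\beta$ with $1/q<\beta<1+p$. Letting $t\downarrow0$ proves (6).

*Part (i).* Put $\Delta x=x-\bar x$, $\Delta z=G(x)-\bar z$, $\Delta\Lambda=\Lambda-\bar\Lambda$ and $k=\Delta z+\Delta\Lambda$. Then $\Delta z=\Pi_K(\bar u+k)-\Pi_K(\bar u)$. By Lemma 2.1 and (4), the vectors $\Delta x$, $\Delta z$ and $A^*\Delta\Lambda$ are $O(\|h\|)$, and $k\to0$.

If (i) fails, there is a sequence along which $\|h\|/\|k\|\to0$ and $k/\|k\|$ tends to a unit vector $w$. Then $A^*w=0$ and $D(w)=\lim\Delta z/\|k\|=0$. This contradicts (3) and (6).

*Part (ii).* By (i), we have $k=O(\|h\|)$. Taylor's formula and (F2) give

$$H\Delta x+A^*(k-D(k))=h+O(\|h\|^{1+p}),\qquad A\Delta x=D(k)+O(\|h\|^{1+p}).\tag{7}$$

Apply (7) to $th$, divide by $t$, and take a cluster point as $t\downarrow0$. This produces $(\xi,k_0)$, of norm at most $c\|h\|$, with

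$$H\xi+A^*(k_0-D(k_0))=h,\qquad A\xi=D(k_0).$$

Let $e=\Delta x-\xi$ and $\ell=(k-D(k))-(k_0-D(k_0))$. Both are $O(\|h\|)$. The mapping $D$ inherits firm nonexpansiveness from $\Pi_K$, so $\langle D(k)-D(k_0),\ell\rangle\ge0$. Consequently,

$$\langle e,He\rangle=-\langle D(k)-D(k_0),\ell\rangle+O(\|h\|^{2+p})\le c\|h\|^{2+p}.$$

Hence $\Delta x=\xi+O(\|h\|^{1+p/2})$. The pair $(t\xi,tk_0)$ serves for $th$ in the same argument, so $\xi=P'(\bar y;h)$.

*Part (iii).* Write $H_y=I+\nabla^2\langle\Lambda,G\rangle(x)$, $A_y=JG(x)$, $R=(V+\mu I)^{-1}$ and $M=R(I-V)\succeq0$. Then $B=H_y+A_y^*MA_y\succeq cI$. By (i) and semismoothness,

$$H_y\Delta x+A_y^*\Delta\Lambda=h+r_1,\qquad (I-V)A_y\Delta x=V\Delta\Lambda+r_2,$$

where $r_1,r_2=O(\|h\|^{1+p})$. With $r_3=r_2-\mu\Delta\Lambda$, the second equation becomes $MA_y\Delta x=\Delta\Lambda+Rr_3$. So $e:=\Delta x-B^{-1}h$ satisfies

$$Be=r_1+A_y^*Rr_3.$$

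Put $E=\langle e,Be\rangle^{1/2}$. From $(1+\mu)R=I+M$ we get $\langle A_ye,RA_ye\rangle\le cE^2$. Also $R\preceq\mu^{-1}I$. The Cauchy–Schwarz inequality now yields

$$E^2\le cE\big(\|r_1\|+\mu^{-1/2}\|r_3\|\big).$$

Since $\|e\|\le cE$ and $\|r_3\|\le c(\|h\|^{1+p}+\mu\|h\|)$, the claim follows. □

The square root in (ii) comes from the classical mechanism behind Hölder stability of strongly convex problems [3]. The regularization in (iii) is borrowed from stabilized SQP [22].

### 3.2. CASE II: SEMISMOOTHNESS

Part (iii) uses a substitute for $\partial P$. We now show that the estimate (2) for $\partial P$ itself cannot be guaranteed without Assumption 2.1.

THEOREM 3.2. *Let $\bar z\in K$ and $\bar\Lambda\in N_K(\bar z)$, and let $\Pi_K$ be semismooth at $\bar u$. The following are equivalent:*

*(a) Assumption 2.1 holds.*

*(b) $P$ is semismooth at $\bar y$ for every space $X$ and every $C^2$ mapping $G$ with $G(\bar x)=\bar z$ that is nondegenerate at $\bar x$ and satisfies (S).*

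*If (a) fails, then (b) fails for a $C^\infty$ mapping $G$. If moreover $K$ is a cone with nonempty interior, then $G^{-1}(K)$ can be taken convex.*

*Proof.* Proposition 2.1 shows that (a) implies (b). Suppose that $V\eta=0$ for some $V\in\partial\Pi_K(\bar u)$ and some unit vector $\eta\notin L^\perp$. By positive semidefiniteness, we may assume $V\in\partial_B\Pi_K(\bar u)$. Put $E=\eta^\perp$, so that $E+L=Y$.

If $K$ is a cone with nonempty interior, choose $a\in E\cap\operatorname{int}K$. Otherwise put $a=0$. To see that the first choice is possible, note that homogeneity gives $V\bar u=\bar z$, whence $\langle\eta,\bar z\rangle=0$. If $E$ missed $\operatorname{int}K$, then $\eta$ or $-\eta$ would lie in $K^\circ\cap\bar z^\perp=N_K(\bar z)\subseteq L^\perp$, a contradiction.

Let $s_j=2^{-j}$ and $\varepsilon_j=2^{-j^2}$. Choose differentiability points $u_j$ of $\Pi_K$, with derivatives $V_j$, such that

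$$\|u_j-\bar u\|\le\varepsilon_j,\qquad\langle\eta,V_j\eta\rangle\le\varepsilon_j^4.$$

Put $z_j=\Pi_K(u_j)$ and $\Lambda_j=u_j-z_j$. Let $\chi$ be a smooth function supported in $(-\frac14,\frac14)$ and equal to $1$ near $0$. On $X=E\times\mathbb R$, with $\bar x=0$, define

$$G(x,s)=\bar z+x-s^2a+\gamma(s),\qquad \gamma(s)=\sum_{j\ge j_0}\chi\Big(\frac{s-s_j}{s_j}\Big)\big[z_j-\bar z+\varepsilon_j(s-s_j)\eta\big].$$

The summands have disjoint supports, and the $r$th derivative of the $j$th is $O(\varepsilon_js_j^{-r})$. Hence $\gamma$ is $C^\infty$ and all its derivatives vanish at $0$. In particular $AX=E$, so $G$ is nondegenerate at $\bar x$.

For large $j_0$, $\gamma''$ is uniformly small. Since $\langle\Lambda,a\rangle\le0$ for $\Lambda=\bar\Lambda$ and $\Lambda=\Lambda_j$, the function $\frac12\|\cdot\|^2+\langle\Lambda,G\rangle$ is strongly convex for these multipliers. The corresponding KKT points are therefore unique solutions of (1), and (S) holds. In the conic case we also have $2a-\gamma''(s)\in K$, which makes $G^{-1}(K)$ convex.

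Let $w_j=(s_j^2a,s_j)$, $y_j=w_j+JG(w_j)^*\Lambda_j$ and $e=(0,1)$. Then $G(w_j)=z_j$, $P(y_j)=w_j$, and

$$y_j-\bar y=\kappa s_je+o(s_j),\qquad\kappa=1-2\langle\bar\Lambda,a\rangle\ge1.\tag{8}$$

Fix a large $j$. For small $t>0$, put

$$\delta=(\delta_x,\delta_s)=P(y_j+te)-w_j,\qquad d=G(w_j+\delta)-z_j=JG(w_j)\delta-\delta_s^2a.$$

By Lemma 2.1, $\|\delta\|$ and $\|d\|$ are at most $ct$, with $c$ independent of $j$. Also $\langle\eta,d\rangle=\varepsilon_j\delta_s$. Comparing the feasible points $w_j+\delta$ and $w_j$ in (1) gives $\langle\Lambda_j,JG(w_j)\delta\rangle+t\delta_s\ge0$. Therefore

$$\tfrac12\|d\|^2-\langle\Lambda_j,d\rangle\le ct^2.$$

The function $\frac12\operatorname{dist}(\cdot,K)^2$ has gradient $I-\Pi_K$, so it has a second-order expansion at $u_j$. Its value at $u_j+k$ is at most $\frac12\|\Lambda_j+k-d\|^2$, because $z_j+d\in K$. It follows that

$$\langle k,d\rangle\le\tfrac12\|d\|^2-\langle\Lambda_j,d\rangle+\tfrac12\langle k,V_jk\rangle+o(\|k\|^2).$$

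Taking $k=\pm t\varepsilon_j^{-2}\eta$, we obtain $\limsup_{t\downarrow0}|\delta_s|/t\le c\varepsilon_j$. By (F1), some $W_j\in\partial P(y_j)$ satisfies $|\langle e,W_je\rangle|\le c\varepsilon_j$. Then (8) gives

$$\big\langle e,\ P(y_j)-P(\bar y)-W_j(y_j-\bar y)\big\rangle=s_j+o(s_j),$$

while $\|y_j-\bar y\|=O(s_j)$. So (2) fails. □

EXAMPLE 3.1. Let $K=\{(z,t)\in\mathbb R^n\times\mathbb R:\|z\|_r\le t\}$, where $n\ge2$ and $1<r<2$. Its projection is definable in an o-minimal structure, hence semismooth [1]. Take $\bar z=(e_1,1)$ and $\bar\Lambda=(e_1,-1)$.

The boundary point $(e_1+se_2,(1+s^r)^{1/r})=\bar z+O(s)$ has a normal $\bar\Lambda+s^{r-1}\eta+O(s^r)$, where $\eta=(e_2,0)\in L$. Thus $\Pi_K'(\bar u;\eta)=0$, and Assumption 2.1 fails by (F1). So each of these cones admits a nondegenerate $C^\infty$ constraint whose feasible set is convex and has a projection that is not semismooth. The conclusion of [8] for $r=2$ does not extend in this form to any $r\in(1,2)$.

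## 4. Epigraphs and Sharpness

All sets in this section are epigraphs. Let $f:\mathbb R^k\to\mathbb R$ be convex, with $f(0)=0$ and $\partial f(0)=\{0\}$. A *velocity* at $(z,v)\in\operatorname{gph}\partial f$ is the derivative $(\dot z,\dot v)$, at that point, of a curve in the graph passing through it.

LEMMA 4.1. *Let $K=\operatorname{epi}f$, and let $(z,v)\to0$ in $\operatorname{gph}\partial f$ with $z\ne0$.*

*(i) If there are velocities $(z,v)+O(\|(z,v)\|^{1+p})$, then $\Pi_K$ is $p$-order semismooth at $(0,-\bar\alpha)$ for every $\bar\alpha>0$.*

*(ii) If $v=O(\|z\|^q)$ and there are velocities $(z+O(\|z\|^{1+q}),\,O(\|z\|^q))$, then $\Pi_K$ is $q$-order semismooth at the origin.*

*Proof.* Let $\bar u=(0,-\bar\alpha)$ with $\bar\alpha\ge0$. By (F2), it suffices to consider points $u$ near $\bar u$ at which $V=J\Pi_K(u)$ exists. Boundary points of $K$ are excluded by (F3). At interior points, the left-hand side of (2) vanishes.

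Otherwise $u=\zeta+\Lambda$, where $\zeta=(z,f(z))$, $\Lambda=\alpha(v,-1)$, $v\in\partial f(z)$ and $\alpha>0$. With $\rho=\|u-\bar u\|$, we have $\|z\|,\ \alpha\|v\|,\ |\alpha-\bar\alpha|\le\rho$.

Move $(z,v)$ with the given velocity, or keep it fixed if $z=0$, and move $\alpha$ with velocity $\alpha-\bar\alpha$. Then $V(\dot\zeta+\dot\Lambda)=\dot\zeta$, so

$$\zeta-V(u-\bar u)=(I-V)(\zeta-\dot\zeta)-V(\Lambda-\bar u-\dot\Lambda).$$

The subgradient inequality shows that the derivative of $f$ along the curve is $\langle v,\dot z\rangle$. Hence

$$\dot\zeta-\zeta=\big(\dot z-z,\ \langle v,\dot z\rangle-f(z)\big),\qquad \dot\Lambda-(\Lambda-\bar u)=\big(\alpha(\dot v-v)+(\alpha-\bar\alpha)v,\ 0\big).$$

Note that $0\le f(z)\le\langle v,z\rangle$. In case (i), $v=O(\rho)$ and both vectors are $O(\rho^{1+p})$. In case (ii), $\alpha\le\rho$ and both are $O(\rho^{1+q})$. □

LEMMA 4.2. *Let $f_1,f_2:\mathbb R^k\to\mathbb R$ be convex with locally $p$-Hölder Hessians, and let them vanish at $0$ together with their gradients. Suppose that $\omega=f_2-f_1$ has a nonsingular Hessian at $0$ and no other critical point in its zero set. Then the projection onto $K=\operatorname{epi}\max\{f_1,f_2\}$ is $p$-order semismooth everywhere.*

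*Proof.* Away from the origin, the active constraints $f_i(z)\le t$ have independent gradients, so Proposition 2.1 applies. It remains to treat the points $(0,-\bar\alpha)$.

Every subgradient has the form $v=\nabla(f_1+\lambda\omega)(z)$ with $\lambda\in[0,1]$. If $\omega(z)\ne0$, take $\dot z=z$. If $\omega(z)=0$ and $z\neq0$ is small, then

$$\langle\nabla\omega(z),z\rangle=2\omega(z)+O(\|z\|^{2+p})=O(\|z\|^{2+p}),\qquad\|\nabla\omega(z)\|\ge c\|z\|.$$

So the hypersurface $\{\omega=0\}$ has a tangent vector $\dot z=z+O(\|z\|^{1+p})$ at $z$. In both cases we keep $\lambda$ fixed and obtain

$$\dot v=\nabla^2(f_1+\lambda\omega)(z)\dot z=v+O(\|z\|^{1+p}).$$

Both parts of Lemma 4.1 now apply, with $q=p$. □

In the three examples below,

$$G(x,t)=(x,0,t),\qquad x\in\mathbb R^{k-1},\qquad\bar x=0,\qquad\bar y=(0,-1).$$

For $K$ as in Lemma 4.2, $G$ is degenerate only where $\omega=0$ and $\nabla\omega$ is a nonzero multiple of $e_k$.

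EXAMPLE 4.1 (loss of semismoothness). Let $k=2$ and $\psi(s)=c\,e^{-1/s^2}\sin(1/s)$, with $\psi(0)=0$ and $c$ so small that $|\psi''|\le1$. Put

$$f_1=\|z\|^2,\qquad f_2=\|z\|^2+z_1z_2+\psi(z_1).$$

By Lemma 4.2, $\Pi_K$ is strongly semismooth everywhere. The nonzero zeros of $\psi$ are simple, so $G$ is nondegenerate everywhere.

The feasible set is the epigraph of $s^2+\max\{\psi(s),0\}$. As in the examples of [11, 17], it has corners accumulating at a smooth point, namely $w_j=(s_j,s_j^2)$ with $s_j=1/(j\pi)$. Let

$$y_j=w_j+\big(2s_j+\tfrac12\psi'(s_j),\,-1\big).$$

The vector $y_j-w_j$ is interior to the normal cone at $w_j$, so $JP(y_j)=0$. However, $\|P(y_j)-P(\bar y)\|\ge s_j$ and $\|y_j-\bar y\|=O(s_j)$. Thus $P$ is not semismooth at $\bar y$.

EXAMPLE 4.2 (the exponent). Let $k=3$, $0<p\le1$, and

$$f_1=\|z\|^2+|z_1|^{2+p},\qquad f_2=\|z\|^2+z_2^2-z_1z_3.$$

By Lemma 4.2, $\Pi_K$ is $p$-order semismooth everywhere. At a nonzero zero of $\omega$ with $z_3=0$, we have $\partial\omega/\partial z_2\ne0$. So $G$ is nondegenerate everywhere.

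If $d_2\ne0$, then $f_2>f_1$ at $(sd_1,sd_2,0)$ for small $s>0$. Using the normals at these points, we find

$$P'(\bar y;(3d_1,5d_2,0))=(d_1,d_2,0).$$

Now take $x=(s,s^{1+p/2})$, where $f_1=f_2$. Add to the boundary point over $x$ the normal $(\nabla_xf_1,-1)$. The resulting point $\bar y+h$ projects to that boundary point, and

$$h=(3s,\ 3s^{1+p/2},\ 0)+O(s^{1+p}).$$

The second component of $P(\bar y+h)-P(\bar y)-P'(\bar y;h)$ is therefore $\frac25s^{1+p/2}+O(s^{1+p})$. So $P$ has no expansion of order greater than $1+p/2$.

EXAMPLE 4.3 (the threshold). Let $k=2$, $0<p\le1$ and $q=1/(1+p)$. We construct $f$ through its conjugate.

Fix a $C^\infty$ convex function $b:\mathbb R\to(0,\infty)$ with $b(r)=-r$ for $r\le-1$ and $b(r)=1/\log r$ for large $r$. Such a function exists because, for large $r_1$, the chord from $(-1,1)$ to $(r_1,1/\log r_1)$ has slope strictly between the two prescribed end slopes. It is decreasing.

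The perspective $\ell(\sigma,s)=\sigma b(s/\sigma)$ is convex and nonnegative, and it extends continuously to $\sigma=0$. It is nondecreasing in $\sigma$. Indeed, $b-rb'$ is positive for $r\ge0$, vanishes for $r\le-1$, and has derivative $-rb''\ge0$ in between.

Thus $\Psi(w,s)=\ell(\|w\|,s)^2$ is convex and positively homogeneous of degree two on $\mathbb R^2\times\mathbb R$. It is smooth where $w\ne0$. Put $a=b^2$ and $r=s/\|w\|$. In a frame adapted to the direction of $w$, the nonzero Hessian entries of $\Psi$ are among

$$a'',\qquad a'-ra'',\qquad 2a-2ra'+r^2a'',\qquad 2a-ra'.$$

All four are bounded on $\mathbb R$. Define

$$F(v)=v_1^2+\Psi\big((v_1,v_2^2),v_2\big)+\|v\|^{2+p},\qquad f=F^*,\qquad K=\operatorname{epi}f.$$

Since $(v_1^2+v_2^4)^{1/2}$ is convex, the middle term of $F$ is convex. Hence $F$ is strictly convex. For $v\ne0$ it is smooth, with $\nabla^2F(v)\succeq\|v\|^pI$.

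The mapping $\iota(v)=((v_1,v_2^2),v_2)$ satisfies $J\iota(v)v=\iota(v)+O(\|v\|^2)$. Euler's identity $\nabla^2\Psi(\iota)\iota=\nabla\Psi(\iota)$ and the Hessian bound therefore give

$$\nabla^2F(v)v=\nabla F(v)+O(\|v\|^{1+p}).\tag{9}$$

The function $f$ is finite and $C^1$, it is smooth away from $0$, and $\nabla f=(\nabla F)^{-1}$. In particular, $G$ is nondegenerate everywhere.

Let $z=\nabla F(v)$ with $v\neq0$. From $\langle z,v\rangle\ge F(v)\ge\|v\|^{2+p}$, we get $\|v\|\le\|z\|^q$. By (9), the velocity $(\nabla^2F(v)v,\,v)$ satisfies Lemma 4.1(i). The velocity $(z,\,\nabla^2F(v)^{-1}z)$ satisfies Lemma 4.1(ii), since

$$\nabla^2F(v)^{-1}z=v+O(\|v\|^{-p}\|v\|^{1+p})=O(\|v\|).$$

Together with Proposition 2.1, this shows that $\Pi_K$ is $q$-order semismooth at the origin and $p$-order semismooth at every other point.

The feasible set is $\operatorname{epi}g$, where $g(s)=f(s,0)$ has conjugate $m(\tau)=\min_{v_2}F(\tau,v_2)$. We claim that, as $\tau\downarrow0$,

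$$m(\tau)=\tau^2+o(\tau^2),\qquad m(\tau)\ge\tau^2+\frac{4\tau^2}{\log^2\tau}.\tag{10}$$

The upper estimate follows because $F(\tau,R\tau)/\tau^2\to1+b(R)^2$ for every $R$. For the lower one, if $|v_2|\ge\tau^{1/2}$, the last term of $F$ is at least $\tau^{3/2}$. Otherwise the middle term is at least $\tau^2b(\tau^{-1/2})^2=4\tau^2/\log^2\tau$.

Let $s=m'(\tau)$ be the right derivative. Convexity and (10) give $s/\tau\to2$. The point $y=(s+\tau,\,g(s)-1)$ satisfies

$$P(y)=(s,g(s)),\qquad y-\bar y=(s+\tau,0)+O(\tau^2).$$

Suppose $P$ had an expansion of order $1+\theta$ with $0<\theta\le1$. Then $s=\kappa(s+\tau)+O(\tau^{1+\theta})$ for a constant $\kappa$, necessarily $2/3$. This gives $m'(\tau)=2\tau+O(\tau^{1+\theta})$, so $m(\tau)=\tau^2+O(\tau^{2+\theta})$. That contradicts (10).

We have proved the following result.

THEOREM 4.1. *Let $0<p\le1$. Each of the following occurs for some closed convex set $K$, some affine $G$ that is nondegenerate at every feasible point, and some $\bar y$.*

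*(i) $K\subset\mathbb R^3$, $\Pi_K$ is strongly semismooth everywhere, and $P$ is not semismooth at $\bar y$.*

*(ii) $K\subset\mathbb R^4$, $\Pi_K$ is $p$-order semismooth everywhere, and $P$ has no expansion of order greater than $1+p/2$ at $\bar y$.*

*(iii) $K\subset\mathbb R^3$, $\Pi_K$ is $1/(1+p)$-order semismooth at $\bar z$ and $p$-order semismooth elsewhere, and $P$ has no expansion of order greater than $1$ at $\bar y$.*

*In particular, for $p=p_*$, the projection $\Pi_K$ in (iii) is $p_*$-order semismooth everywhere.*

## 5. Maximum Eigenvalue Problem

Let $S^n$ be the space of symmetric $n\times n$ matrices. For $A_0,\dots,A_m\in S^n$ and $\epsilon>0$, put

$$\bar f(x)=\lambda_{\max}\Big(A_0+\sum_{i=1}^m x_iA_i\Big),\qquad \hat f_\epsilon(y)=\min_x\Big\{\bar f(x)+\frac\epsilon2\|x-y\|^2\Big\}.$$

The minimizer $x(y)$ is nonexpansive in $y$, and $\nabla\hat f_\epsilon(y)=\epsilon(y-x(y))$.

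Fix $\bar y$, and put $\bar x=x(\bar y)$, $\bar t=\bar f(\bar x)$ and $\bar g=\nabla\hat f_\epsilon(\bar y)$. Let the columns of $Q\in\mathbb R^{n\times r}$ be an orthonormal basis of the top eigenspace at $\bar x$. Since $\bar g\in\partial\bar f(\bar x)$, there is $S\succeq0$ with $\operatorname{tr}S=1$ and $\bar g_i=\langle Q^TA_iQ,S\rangle$ for all $i$. Consider the following condition on $M\in S^r$:

$$\operatorname{tr}M=0,\quad\langle Q^TA_iQ,M\rangle=0\ \ (1\le i\le m),\quad M\succeq0\text{ on }\ker S\qquad\Longrightarrow\qquad M=0.\tag{11}$$

Deleting the semidefiniteness requirement gives the stronger nondegeneracy condition of [8], under which $x(\cdot)$ has an expansion of order $2$.

THEOREM 5.1. *Under (11), $x(\cdot)$ and $\nabla\hat f_\epsilon$ have expansions of order $3/2$ at $\bar y$. The exponent $3/2$ cannot be increased in general.*

*Proof.* We have $\Omega:=\operatorname{epi}\bar f=G^{-1}(S^n_+)$, where $G(x,t)=tI-A_0-\sum_i x_iA_i$. The point $(\bar y,\bar t-1/\epsilon)$ projects to $(\bar x,\bar t)$, with multiplier $\bar\Lambda=-QSQ^T/\epsilon$. Here

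$$\mathcal C^\circ=\{-QMQ^T: M\succeq0\text{ on }\ker S\},$$

so (11) is exactly (3). The projection onto $S^n_+$ is strongly semismooth [20]. By Theorem 3.1, $\Pi_\Omega$ has an expansion of order $3/2$ at $(\bar y,\bar t-1/\epsilon)$. Let $D=(D_1,D_2)$ be its directional derivative there.

Put $\Delta x=x(\bar y+h)-\bar x$ and $\tau=\bar f(x(\bar y+h))-\bar t=O(\|h\|)$. The identity

$$\big(x(y),\bar f(x(y))\big)=\Pi_\Omega\big(y,\ \bar f(x(y))-1/\epsilon\big)$$

gives $(\Delta x,\tau)=D(h,\tau)+O(\|h\|^{3/2})$.

The mapping $D$ is nonexpansive. Like any directional derivative of a convex projection, it takes values orthogonal to the normal at the base point, which is a multiple of $(\bar g,-1)$. So $D_2(h,\cdot)$ is a contraction with constant $\|\bar g\|/\sqrt{1+\|\bar g\|^2}$. Its fixed point $\tau^*(h)$ is positively homogeneous in $h$, and $\tau=\tau^*(h)+O(\|h\|^{3/2})$. Therefore

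$$\Delta x=D_1(h,\tau^*(h))+O(\|h\|^{3/2}),$$

which is the required expansion. Sharpness is proved next. □

### 5.1. SHARPNESS FOR SOLUTION MAPPINGS

Take $\bar y=0$ and

$$\bar f(x)=\lambda_{\max}\begin{pmatrix}0&x_4&0&x_5&x_6\\x_4&-x_3&x_1&0&0\\0&x_1&-1&0&0\\x_5&0&0&-x_3&x_2\\x_6&0&0&x_2&-x_1\end{pmatrix}.$$

Since $\bar f\ge0=\bar f(0)$, we have $\bar x=0$. The top eigenspace has coordinates $1,2,4,5$, and we may take $S=\operatorname{diag}(1,0,0,0)$.

To check (11), index $M$ by these coordinates. The conditions for $i=1,3$ give $M_{55}=0$ and $M_{22}+M_{44}=0$. So the positive semidefinite block on $\{2,4,5\}$ vanishes. The conditions for $i=4,5,6$ and the trace condition eliminate the first row. Hence $M=0$.

The function $\bar f$ is unchanged when $(x_4,x_5,x_6)$ changes sign. Thus $x(\cdot)$ preserves the subspace $x_4=x_5=x_6=0$, which we identify with $\mathbb R^3$. There, $\bar f$ is the positive part of the largest eigenvalue of the lower $4\times4$ block. Its zero set is

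$$Z=\{x\in\mathbb R^3:\ x_3\ge x_1^2,\ x_1\ge0,\ x_1x_3\ge x_2^2\}.$$

The block is negative definite at some point, so subgradients at points outside $Z$ near $0$ are bounded away from zero. Consequently $x(h)=\Pi_Z(h)$ for small $h\in\mathbb R^3$. By (F3), $x'(0;h)=\Pi_T(h)$, where $T=\{x_1,x_3\ge0,\ x_1x_3\ge x_2^2\}$.

The point $(s,s^{3/2},s^2)\in Z$ has the normal $(2s,0,-1)$. It is therefore the projection of

$$h=(s,s^{3/2},s^2)+s(2s,0,-1)=(s,s^{3/2},-s)+O(s^2).$$

The point $(s,\frac13s^{3/2},\frac19s^2)\in T$ has the normal $(-\frac19s,\frac23s^{1/2},-1)$. Adding $s$ times this normal also gives $(s,s^{3/2},-s)+O(s^2)$. Since $\Pi_T$ is nonexpansive,

$$x(h)-x(0)-x'(0;h)=\big(0,\tfrac23s^{3/2},0\big)+O(s^2),\qquad\|h\|\sim\sqrt2\,s.$$

This completes the proof of Theorem 5.1.
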